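\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\GOE}{F_{\mathrm{GOE}}}
\newcommand{\pf}{\noindent{\it Proof}: }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{\bf Classification of the $t^{1/3}$ Fluctuations about a Steady
Current for the TASEP with Deterministic Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: Let $N_t$ be the integrated current through one
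bond for the TASEP on $\Z$, started in an arbitrary deterministic
configuration. For every $J>0$ we find all laws which occur as the limit of
$(N_t-Jt)/t^{1/3}$, $t\to\infty$, together with their exact domains of
attraction. For $J=1/4$ they form the two-parameter family of square root
profiles. For $J<1/4$ they are products of at most two shifted GOE
distribution functions. The proof rests on an inverse theorem for the KPZ
fixed point: the one-point distributions at a single site, during any
interval of time, determine a deterministic upper semicontinuous initial
profile of subquadratic growth up to reflection.

\section{Introduction}

In the totally asymmetric simple exclusion process (TASEP) every site
$k\in\Z$ is either empty, $\eta_k=0$, or occupied, $\eta_k=1$, and a
particle moves one step to the right at rate $1$ whenever the target site is
empty. Let $N_t$ count the jumps from $0$ to $1$ during $[0,t]$. Pr\"ahofer
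and Spohn \cite{PS} emphasized that the fluctuations of $N_t$ on the scale
$t^{1/3}$ keep a memory of the initial condition. They drew up a list of
limit laws and ended by asking whether it is complete. Their conjecture for
two-sided Bernoulli measures was proved by Ben Arous and Corwin \cite{BC},
and further laws have been found since \cite{BFS,FN,CFS,QR}. Here we want a
list which can be shown to be complete. We take the initial configuration
$\eta_0$ to be deterministic and assume nothing else about it.

To see where the difficulty lies, consider the maximal current $\frac14$.
The height function is defined by
\begin{equation}
h_t(0)=2N_t\,,\qquad h_t(k)-h_t(k-1)=1-2\eta_{t,k}\,,
\end{equation}
and by linear interpolation. What matters at time $t$ is the rescaled
initial profile $f_t(x)=-(t/2)^{-1/3}h_0\big(2(t/2)^{2/3}x\big)$. If $f_t$
tends to some $f$, subject to a growth bound, then
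\begin{equation}\label{var}
2^{4/3}t^{-1/3}\big({\textstyle\frac14}t-N_t\big)\longrightarrow
\sup_x\big(\A(x)-x^2+f(x)\big)
\end{equation}
in law, with $\A$ the Airy$_2$ process \cite{CLW,MQR}. A limit of $f_t$
along all $t$ is invariant under diffusive rescaling, hence equal to
\begin{equation}\label{sq}
f_{a_+,a_-}(x)=a_\pm|x|^{1/2}\quad\mbox{for }\pm x>0\,,\qquad
f_{a_+,a_-}(0)=0\,,
\end{equation}
with $a_\pm\in[-\infty,\infty)$. We write $F_{a_+,a_-}$ for the resulting
distribution function. Square root profiles were singled out by Quastel and
Remenik \cite{QR} as the border between curved and flat data. The pair
$(-\infty,-\infty)$ gives GUE, $(0,0)$ gives GOE, and $(0,-\infty)$ gives
the half-flat law of \cite{BFS}.

Results such as (\ref{var}) lead from the profile to the law. They cannot
exclude further laws, because $f_t$ need not converge. It might move
forever, say periodically in $\log t$, through a family of profiles which
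all produce the same law. Changes on the left half-line might be compensated
by changes on the right. Moreover, distinct profiles do sometimes share a
law. If $f(x_0)=x_0^2$ and $f=-\infty$ elsewhere, then the right side of
(\ref{var}) is GUE for every $x_0$.

We prove that no further law arises. For deterministic $\eta_0$ the left
side of (\ref{var}) converges in law \emph{only if} $f_t$ converges to one
of the profiles (\ref{sq}). If $N_t$ is centered at $Jt$ with
$0<J<\frac14$, the only limits on the scale $t^{1/3}$ are a shifted GOE law
and the product of two of them. These laws are known from flat data
\cite{FO} and from shocks \cite{FN}. Theorem \ref{main} gives the full
statement, with necessary and sufficient conditions on $\eta_0$. Sufficiency
follows along known lines. The new part is necessity.

It comes from the solution of an inverse problem for the KPZ fixed point,
Theorem \ref{inverse}. Suppose that we know the distribution of the height
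at the origin for each time in some interval, but no joint distribution.
Then the initial profile, if deterministic, upper semicontinuous and bounded
above by $o(x^2)$, is determined up to $x\mapsto-x$. The distribution
function is a Fredholm determinant, and reflecting the profile transposes
the kernel. We show that the first trace in the expansion of the determinant
fixes the symmetric part of the kernel. The second trace, which is
exponentially smaller, then fixes the antisymmetric part up to one global
sign. This second step is the heart of the matter and occupies Section
\ref{sec.prod}.

\section{Last passage percolation and rescaled profiles}

The Airy$_2$ process $\A$ is stationary, reversible, and continuous
\cite{PS2,J2}, and
$\IP(\sup_x(\A(x)-x^2)\le s)=\GOE(2^{2/3}s)$ \cite{J2,CQR}. In particular
$\sup_{[0,1]}\A$ is integrable, so that $\sup_x(\A(x)-cx^2)<\infty$ almost
surely for each $c>0$.

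Let $\UU$ be the set of upper semicontinuous $f:\R\to[-\infty,\infty)$ with
$\limsup_{|x|\to\infty}f(x)/x^2\le0$. We allow $f\equiv-\infty$. For
$f\in\UU$ and $t>0$ set
\begin{equation}\label{F}
F_f(t,x;s)=\IP\Big(\sup_z\big\{t^{1/3}(\A(z)-z^2)+f(x+t^{2/3}z)\big\}\le
s\Big).
\end{equation}
This is the one-point distribution of the KPZ fixed point started from $f$
\cite{MQR}. We abbreviate $F_f(s)=F_f(1,0;s)$, $\check f(x)=f(-x)$, and
$D_\mu f(x)=\mu^{-1}f(\mu^2x)$. Then
\begin{equation}\label{sym}
F_f(\mu^3,0;\mu s)=F_{D_\mu f}(s)\,,\qquad F_f(1,x;s)=F_{f(x+\cdot)}(s)\,.
\end{equation}
Convergence of profiles, $f_n\to f$, always means convergence of
hypographs: $\limsup_n\sup_Kf_n\le\sup_Kf$ for compact $K$, and
$\liminf_n\sup_Of_n\ge\sup_Of$ for open $O$. With this notion the upper
semicontinuous functions $\R\to[-\infty,\infty]$ form a compact metrizable
space. Convergence is preserved under adding continuous functions which
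converge locally uniformly \cite[Chapter 7]{RW}.

Let $h^\vee_t$ be the height function for the step, $h_0^\vee(k)=|k|$. For
every initial condition one has the familiar identity in law
\begin{equation}\label{rev}
h_t(0)\stackrel{d}{=}\min_{k\in\Z}\big(h_0(k)+h^\vee_t(k)\big)\,,
\end{equation}
with $h^\vee$ independent of $h_0$, compare \cite{CLW}. Indeed, attach to
$(k,m')$, $k+m'$ even, the exponential waiting time for $h(k)$ to pass from
$m'-2$ to $m'$. For even $m$ we have $h_t(0)\ge m$ if and only if every
directed path in the region $h_0(k)<m'\le m-|k|$ has weight at most $t$. The
map $m'\mapsto m+2-m'$ carries this region to $|k|<m'\le m-h_0(k)$, and the
event becomes $\{h^\vee_t(k)\ge m-h_0(k)\mbox{ for all }k\}$.

For $J>0$ the object of study is
\begin{equation}\label{xi}
\xi_t=J^{-2/3}t^{-1/3}(Jt-N_t)\,.
\end{equation}
By (\ref{rev}), $2N_t$ is stochastically smaller than
$h_t^\vee(0)\simeq t/2$. So $\xi_t$ has no limit if $J>\frac14$, and from
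now on $J\le\frac14$. Put
\[
\nu=\sqrt{1-4J}\,,\qquad\alpha_t=2J^{2/3}t^{1/3},\qquad
\beta_t=2J^{1/3}t^{2/3},
\]
\begin{equation}\label{H}
H(k)=-h_0(k)-\nu|k|\,,\qquad Y_t(k)=2Jt+\nu|k|-h^\vee_t(k)\,.
\end{equation}
Then (\ref{rev}) reads
\begin{equation}\label{max}
\xi_t\stackrel{d}{=}\alpha_t^{-1}\max_k\big(H(k)+Y_t(k)\big)\,.
\end{equation}
The maximum will be attained near $k=\pm\nu t$, and we define
\begin{equation}\label{ft}
f^\pm_t(x)=\alpha_t^{-1}H\big(\pm(\nu t+\beta_tx)\big)\,.
\end{equation}
For $J=\frac14$ the two windows coincide and $f^+_t$ is the profile $f_t$ of
the introduction.

We need three known facts about the step.

\medskip\noindent
(S1) $\alpha_t^{-1}Y_t(\nu t+\beta_tx)$ converges in law to $\A(x)-x^2$,
uniformly on compact sets, see \cite{J2,DV} and, in this form, \cite{ACH}.
Since $h_t^\vee$ is even in law, the same holds around $-\nu t$.

\smallskip\noindent
(S2) Let $G(m,n)$ be the exponential last passage time to $(m,n)$ and
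$\gamma(m,n)=(\sqrt m+\sqrt n)^2$. If $m/n$ has a limit in $(0,\infty)$,
then $n^{-1/3}(G-\gamma)$ converges in law to a multiple of the GUE
Tracy--Widom variable, the factor depending only on that limit \cite{J1}.

\smallskip\noindent
(S3) $\IE|h^\vee_t(k)-t/2-k^2/2t|\le C_\epsilon t^{1/3}$ for
$|k|\le(1-\epsilon)t$, $t\ge1$. This follows from the tail bounds of
\cite{LR} for the largest Laguerre eigenvalue, which has the law of $G$.

\begin{lemma}\label{step}
(i) For each $D>0$ there are random variables $\Xi_t$, tight as
$t\to\infty$, such that for all $k$
\[
Y_t(k)\le t^{1/3}\Xi_t-Dt^{-1/3}\big||k|-\nu t\big|\,.
\]
(ii) If $\nu>0$, the two processes in (S1) converge jointly to independent
limits.
\end{lemma}
\pf (i) For $|y|<1$ let
$Z_t(y)=\max_k\big(\frac12(1-y^2)t+yk-h_t^\vee(k)\big)$. For the stationary
TASEP of density $(1+y)/2$ one has $\IE h_0(k)=-yk$ and
$\IE h_t(0)=\frac12(1-y^2)t$. Averaging over $h_0$ in (\ref{rev}), Jensen's
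inequality gives $\IE Z_t(y)\le0$. The choice $k=\lfloor yt\rfloor$ and (S3)
bound the mean of the negative part. Hence $\IE|Z_t(y)|\le Ct^{1/3}$,
uniformly for $y$ near $\nu$. For $k\ge0$,
\[
Y_t(k)\le Z_t(\nu+e)+{\textstyle\frac12}e^2t-e(k-\nu t)\,.
\]
Take $e=\pm Dt^{-1/3}$. Negative $k$ are handled by reflection.

(ii) We use slow decorrelation \cite{CFP}, as in \cite{FN}. For fixed $x,s$
the event $\{Y_t(\lfloor\nu t+\beta_tx\rfloor)\le\alpha_ts\}$ has the form
$\{G(A)\le t\}$ with $A=\frac t4((1+\nu)^2,(1-\nu)^2)+O(t^{2/3})$. Let
$A'=\lfloor\epsilon A\rfloor$. Let $G'$ be the passage time from $A'$ to
$A$, without the weight at $A'$, over paths strictly below the diagonal.
Then $G(A)\ge G(A')+G'$ and $\gamma(A)=\gamma(A')+\gamma(A-A')+O(1)$.

By the shape theorem and the strict concavity of $\gamma$ transversally to
rays, maximizing paths stay within $o(t)$ of a straight segment. So the
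restriction in $G'$ has no effect, with probability tending to one. Let
$\epsilon\to0$ sufficiently slowly as $t\to\infty$, and put
$X=t^{-1/3}(G(A)-\gamma(A))$, $X'=t^{-1/3}(G'-\gamma(A-A'))$. By (S2),
$X\ge X'-o(1)$ in probability, and $X,X'$ have the same continuous limit
law. Therefore $X-X'\to0$ in probability. Up to a vanishing probability our
event thus depends only on the weights below the diagonal. Likewise the
events near $-\nu t$ depend only on those above it, and the finite
dimensional distributions factorize in the limit. \epf

\begin{proposition}\label{transfer}
Let $\eta_0$ be deterministic.

\noindent(i) If $\xi_t$ converges in law to a real random variable, then
\begin{equation}\label{bound}
H(k)\le C|k|^{1/2}\ \mbox{ if }J={\textstyle\frac14}\,,\qquad
H(k)\le C|k|^{1/3}\ \mbox{ if }J<{\textstyle\frac14}\,.
\end{equation}
(ii) Assume (\ref{bound}), and let $f^\pm_{t_n}\to f^\pm$ along some
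$t_n\to\infty$. Then $f^\pm\in\UU$ and $\xi_{t_n}$ converges in law on
$[-\infty,\infty)$. The limit has distribution function $F_{f^+}$ if
$J=\frac14$, and $F_{f^+}F_{f^-}$ if $J<\frac14$.
\end{proposition}
\pf (i) Keep a single $k$ in (\ref{max}). Choose $t=|k|^{3/2}$ if $\nu=0$
and $t=|k|/\nu$ otherwise. By (S3), $t^{-1/3}Y_t(k)$ is tight. Hence
$t^{-1/3}H(k)$ must be bounded above.

(ii) By (\ref{bound}), $f^\pm(x)\le C(1+|x|^{1/2})$ and
$H(k)\le C\big(t^{1/3}+t^{-1/3}||k|-\nu t|\big)$ for $t\ge1$. Apply Lemma
\ref{step}(i) with $D=C+1$. The contribution to (\ref{max}) of the sites
with $||k|-\nu t|>M\beta_t$ then tends to $-\infty$ in probability as
$M\to\infty$, uniformly for large $t$. For the other sites use (S1) and
Lemma \ref{step}(ii), realized almost surely by Skorokhod's theorem. In each
window all limit points of the maximum lie between the suprema of
$\A(x)-x^2+f^\pm(x)$ over $|x|<M$ and over $|x|\le M$. Let $M\to\infty$.
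\epf

\section{The Matetski, Quastel, and Remenik formula}

Corwin, Quastel, and Remenik \cite{CQR} expressed the probability that $\A$
stays below a curve on a finite interval through Brownian hitting
probabilities. This was extended to the whole line in \cite{QR} and to upper
semicontinuous profiles in \cite{MQR}. We only use the case of bounded
support. Let
\begin{align}
\psi(t,x,u)&=\frac1{2\pi i}\int e^{tz^3/3-xz^2-uz}\,dz\nonumber\\
&=t^{-1/3}e^{-2x^3/3t^2-ux/t}\Ai\big(t^{-1/3}u+t^{-4/3}x^2\big)\,,
\label{psi}
\end{align}
with the usual Airy contour, and let $\dot\psi=\partial_u\psi$. Let $W$ be
Brownian motion with transition density
$p_\tau(y)=(4\pi\tau)^{-1/2}e^{-y^2/4\tau}$. We denote by $P^f_{a,b}(y,y')$
the product of $p_{b-a}(y-y')$ and the probability that the bridge from
$(a,y)$ to $(b,y')$ satisfies $W(\tau)\le f(\tau)$ for some $\tau\in[a,b]$.

\begin{theorem}[{\cite[Sections 3 and 4]{MQR}}]\label{mqr}
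Let $f\in\UU$ equal $-\infty$ outside $(-L,L)$. Then for $t>0$ and real
$x,s$,
\begin{equation}\label{det}
F_f(t,x;s)=\det\big(1-K^f(t,x;\cdot,\cdot)\big)_{L^2(s,\infty)}\,,
\end{equation}
\[
K^f(t,x;u,v)=\iint\psi(t,L+x,u-y)\,P^f_{-L,L}(y,y')\,\psi(t,L-x,v-y')\,
dy\,dy'.
\]
\end{theorem}

This integral contains large cancellations. We rewrite it so that absolute
values can be taken without loss, even for complex arguments.

\begin{lemma}\label{rep}
For $f$ as in Theorem \ref{mqr} and any $\ell>\sup f$,
\begin{equation}\label{K}
K^f(t,x;u,v)=4\iint_{a+b>0}\dot\psi(t,a+x,u-\ell)\,P^f_{-a,b}(\ell,\ell)\,
\dot\psi(t,b-x,v-\ell)\,da\,db\,.
\end{equation}
\end{lemma}
\pf We omit $t$. For $\tau<L$ and $y\le\ell$,
\begin{align*}
\psi(\tau-x,v-y)&=\int p_{L-\tau}(y-y')\,\psi(L-x,v-y')\,dy'\\
&=-2\int_\tau^\infty p_{b-\tau}(y-\ell)\,\dot\psi(b-x,v-\ell)\,db\,.
\end{align*}
For the first identity take in (\ref{psi}) a vertical contour far to the
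right. For the second take the rays $1+e^{\pm i\pi/5}[0,\infty)$, on which
$\re z^2\ge1$ and
$2z\int_0^\infty p_\tau(y)e^{-z^2\tau}d\tau=e^{-z|y|}$.

Start $W$ at $(-L,y)$ and stop it at the first time $\tau$ with
$W(\tau)\le f(\tau)$. If $\tau$ is finite, then $\tau<L$ and $W(\tau)<\ell$.
Evaluate both identities at $(\tau,W(\tau))$ and use the strong Markov
property. This gives
\[
\int P^f_{-L,L}(y,y')\,\psi(L-x,v-y')\,dy'
=-2\int_{-L}^\infty P^f_{-L,b}(y,\ell)\,\dot\psi(b-x,v-\ell)\,db\,.
\]
The same argument for $W$ run backwards from $(b,\ell)$ gives
\[
\int\psi(L+x,u-y)\,P^f_{-L,b}(y,\ell)\,dy
=-2\int_{-b}^\infty\dot\psi(a+x,u-\ell)\,P^f_{-a,b}(\ell,\ell)\,da\,.
\]
Together they yield (\ref{K}). Fubini's theorem applies, since $\psi$ grows
at most exponentially in $y,y'$, while $\dot\psi$ decays like $e^{-cb^3}$,
resp.\ $e^{-ca^3}$. \epf

\section{The kernel in the complex domain}

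The upper tail of $F_f$ is governed by
\begin{equation}
\varphi(t,s)={\textstyle\frac43}\,s^{3/2}t^{-1/2}.
\end{equation}
We show that the kernel decays at this rate in a sector of half-opening
larger than $\pi/3$, however rough $f$ is. Powers are principal values. The
linear equations in (b) below are those used in \cite{QR2} to derive the KP
equation.

\begin{proposition}\label{kernel}
For every $f\in\UU$ there is a function $K=K^f(t,x;u,v)$, holomorphic for
$|\arg t|<\frac1{20}$ and $(x,u,v)\in\IC^3$, with the following properties.
In (b)--(d) we write $u=s+r$, $v=s-r$.

\smallskip\noindent
(a) (\ref{det}) holds, and $K^{\check f}(t,x;u,v)=K^f(t,-x;v,u)$.

\smallskip\noindent
(b) $\partial_tK=-\frac1{12}\partial_s^3K-\frac14\partial_s\partial_r^2K$
and $\partial_xK=-\partial_s\partial_rK$.

\smallskip\noindent
(c) As $s\to+\infty$, uniformly for $t$ in a compact subset of $(0,\infty)$,
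real $|x|\le s^{1/2}$, and real $u,v$ bounded below,
\[
\log|K|\le-\varphi(t,s)+o(s^{3/2})\,.
\]
(d) There are $C,\delta>0$ such that, as $|s|\to\infty$, uniformly for
complex arguments with $|\arg s|\le2\pi/5$, $|t-1|\le\delta$,
$|r|\le\delta|s|$, $|x|\le\delta|s|^{1/2}$,
\[
\log|K|\le-\re\varphi(t,s)+C|r|^2|s|^{-1/2}+C|x|^2|s|^{1/2}+o(|s|^{3/2})\,.
\]
(e) The function $K^f(1,0;\cdot,\cdot)$ determines $f$.
\end{proposition}
\pf Let $t$ range over a compact subset of the sector and set
\[
E(x,u)=\re\Big(-\frac{2x^3}{3t^2}-\frac{ux}t
-\frac23\big(t^{-1/3}u+t^{-4/3}x^2\big)^{3/2}\Big).
\]
$E$ is continuous in $(t,x,u)$, because $\re\zeta^{3/2}$ is continuous on
$\IC$. It is homogeneous, $E(\mu x,\mu^2u)=\mu^3E(x,u)$ for $\mu>0$. The
standard bounds on $\Ai$ and $\Ai'$ give
$|\dot\psi(t,x,u)|\le C(1+|x|+|u|)e^{E(x,u)}$ for all complex $x,u$. Since
$0\le P^f_{-a,b}(\ell,\ell)\le(a+b)^{-1/2}$, the integral (\ref{K}) is
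controlled by
\[
\mathcal E(a,b;x,u,v)=E(a+x,u)+E(b-x,v)\,,\qquad a+b\ge0\,.
\]
Put $m=\max(a,b)=\max(|a|,|b|)$.

\smallskip\noindent{\it Large $m$.} For real $a$ one has
$E(a,0)=-\frac43\max(a,0)^3\re t^{-2}$. By continuity and homogeneity there
are $\epsilon_0,c_0>0$ such that
\begin{equation}\label{far}
\mathcal E\le-2c_0m^3\qquad\mbox{if }|x|\le\epsilon_0m,\quad
|u|,|v|\le2\epsilon_0m^2.
\end{equation}
For $f$ of bounded support (\ref{K}) is therefore holomorphic in the stated
domain. It satisfies (b), since $\partial_t\psi=-\frac13\partial_u^3\psi$
and $\partial_x\psi=-\partial^2_u\psi$. The reflection formula in (a) is
evident from (\ref{K}).

For general $f$ let $f_L$ equal $f$ on $[-L,L]$ and $-\infty$ elsewhere. Let
$\ell(L)=1+\sup_{[-L,L]}\max(f,0)$, which is $o(L^2)$. For $L\le L'\le2L$
represent both $K^{f_L}$ and $K^{f_{L'}}$ with $\ell=\ell(2L)$. The
integrands agree where $m\le L$. Using (\ref{far}) and summing over dyadic
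scales, we see that $K^{f_L}$ converges to a limit $K^f$, and that for large
$L$
\begin{equation}\label{trunc}
|K^f-K^{f_L}|\le Ce^{-c_0L^3}\qquad\mbox{if }|x|\le\epsilon_0L,\quad
|u|,|v|\le\epsilon_0L^2.
\end{equation}
Holomorphy, (b), and the reflection formula pass to the limit.

In (c) and (d) we may assume $|u|,|v|\le3|s|$ and $|x|\le|s|^{1/2}$. Take
$L=M|s|^{1/2}$ with a large constant $M$. Then the error (\ref{trunc}), and
also the part $m>L$ of the integral for $K^{f_L}$, are smaller than the
asserted bounds. In the part $m\le L$ the shift of $u,v$ by
$\ell(L)=o(|s|)$ changes $\mathcal E$ by $o(|s|^{3/2})$, by homogeneity and
uniform continuity. For the same reason we may assume $u,v\ge0$ in (c). It
remains to bound $\mathcal E$ for $|s|=1$ and $m\le M$.

\smallskip\noindent{\it Real arguments.} For $t>0$, real $a$, and $u\ge0$,
\[
E(a,u)=\min_{z\ge0}\big(tz^3/3-az^2-uz\big)\,.
\]
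Insert $z=(s/t)^{1/2}$ in both terms of $\mathcal E$. As $a+b\ge0$, we
obtain $\mathcal E\le\frac23tz^3-2sz=-\varphi(t,s)$, which proves (c).

\smallskip\noindent{\it Complex arguments.} First let $r=x=0$. For real $a$
the number $a^2+ts$ stays away from $0$ and has argument at most
$\frac{2\pi}5+\frac1{20}$ in modulus. Since
$\frac{2\pi}5+\frac3{20}<\frac\pi2$, for $a\ge0$
\begin{align*}
\frac{d}{da}E(a,s)&=-\re\big(t^{-2}(a+\sqrt{a^2+ts}\,)^2\big)\le-c\,,\\
\frac{d}{d(a^2)}\big(E(a,s)+E(-a,s)\big)
&=-2\re\big(t^{-2}\sqrt{a^2+ts}\,\big)\le-c\,.
\end{align*}
Also $2E(0,s)=-\re\varphi$. By symmetry let $b\ge|a|$. If $a\ge0$, then
$\mathcal E\le-\re\varphi-c(a+b)$. If $a<0$, then
$\mathcal E\le-\re\varphi-ca^2-c(b-|a|)$. In both cases
$\mathcal E\le-\re\varphi-c'm^2$ for $m\le M$.

For small $r,x$ the function $\mathcal E$ is smooth. At $a=b=0$ it is even
in $(r,x)$. Its gradient in $(r,x)$ is therefore $O(m+|r|+|x|)$, and
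\[
\mathcal E+\re\varphi\le-c'm^2+C(m+|r|+|x|)(|r|+|x|)\le C'(|r|^2+|x|^2)\,.
\]
This proves (d).

\smallskip\noindent{\it The determinant and (e).} Our bounds depend on $f$
only through an upper bound for $\ell(\cdot)$, so they hold for all $f_L$ at
once. For fixed real $t,x,s$ this gives $|K^{f_L}|\le Ce^{-u-v}$ on
$[s,\infty)^2$. By Hadamard's inequality the Fredholm series converge as
$L\to\infty$. Since $F_{f_L}\downarrow F_f$, (\ref{det}) follows.

By (b) and holomorphy, $K^f(1,0;\cdot,\cdot)$ determines $K^f$, and hence
$F_f(t,x;\cdot)$ for all $t>0$ and $x\in\R$. The supremum in (\ref{F}) lies
between $f(x)+t^{1/3}\A(0)$ and
\[
\sup_y\big(f(y)-(y-x)^2/2t\big)+t^{1/3}\sup_z\big(\A(z)-z^2/2\big)\,.
\]
Both tend to $f(x)$ as $t\to0$. \epf

\section{Products of kernels}\label{sec.prod}

We call $\Delta$ \emph{admissible} if it is a finite linear combination of
kernels $K^f$. Properties (b), (c), (d) carry over to $\Delta$. The second
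trace gives rise to the symmetric bilinear form
\begin{equation}
Q(\Delta_1,\Delta_2)(t,x;s)=\int_s^\infty\!\!\int_s^\infty
\Delta_1(t,x;u,v)\,\Delta_2(t,x;v,u)\,du\,dv\,,
\end{equation}
whose natural size is $e^{-2\varphi}$. We have to show that $Q$ cannot be
much smaller unless one factor vanishes. Differences of kernels have no
definite sign, and for rough profiles no asymptotic expansion is available.
Instead we look for complex points near which both factors vary so regularly
that no cancellation can occur. Two facts from function theory are needed.
The first is of Carlson type. The second is a variant of Cartan's estimate
for logarithmic derivatives.

\begin{lemma}\label{PL}
Let $q\not\equiv0$ be continuous on the sector $|\arg s|\le2\pi/5$ and
holomorphic inside, with $\log|q(s)|\le o(|s|^{3/2})$. Then
$\limsup_{s\to+\infty}s^{-3/2}\log|q(s)|=0$.
\end{lemma}
\pf In the variable $\zeta=s^{3/2}$ the sector is $|\arg\zeta|\le3\pi/5$.
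Suppose $|q|\le Ce^{-c\zeta}$ for $\zeta>0$. Each half of the sector has
opening less than $\pi$. The Phragm\'en--Lindel\"of principle gives, with
$\theta=|\arg\zeta|$ and any $\epsilon>0$,
\[
\log|q|\le C_\epsilon+|\zeta|\,
\frac{\epsilon\sin\theta-c\sin(3\pi/5-\theta)}{\sin(3\pi/5)}\,.
\]
Thus $|q|\le C'e^{-c'|\zeta|}$ on the closed right half-plane, which forces
$q\equiv0$ \cite[Section 5.8]{Ti}. \epf

\begin{lemma}\label{sub}
Let $U$ be subharmonic on the unit ball $B_1\subset\R^4$, with $U\le N$ and
$U(0)\ge-N$, $N>0$. There is an absolute constant $C$ such that all
$w\in B_{1/4}$, outside a set of at most one third of its volume, satisfy
\[
U(w)\ge-CN\,,\qquad U(w')\le U(w)+CN|w'-w|\quad\mbox{for all }w'\in B_1\,.
\]
\end{lemma}
\pf We may assume $U\le0$ and $U(0)\ge-1$. The sub-mean value property gives
$\|U\|_{L^1(B_1)}\le C$. Hence the Riesz measure $\mu$ of $U$ has mass at
most $C$ on $B_{3/4}$. With a suitable normalization of $\mu$,
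\[
U(w)=U_0(w)-\int_{B_{3/4}}|w-a|^{-2}\mu(da)
\]
on $B_{3/4}$, where $U_0$ is harmonic with $L^1$ norm at most $C$. So
$|\nabla U_0|\le C$ on $B_{1/2}$. Convexity of $r\mapsto r^{-2}$ gives
\[
|w-a|^{-2}-|w'-a|^{-2}\le2|w-a|^{-3}|w'-w|\,,
\]
and $|w-a|^{-3}$ is locally integrable in $\R^4$. By Markov's inequality
$|U(w)|+\int_{B_{3/4}}|w-a|^{-3}\mu(da)\le C$ on two thirds of $B_{1/4}$.
For such $w$ the claim follows when $w'\in B_{1/2}$. For the other $w'$ use
$U(w')\le0$ and $|w'-w|\ge\frac14$. \epf

\begin{proposition}\label{product}
Let $\Delta_1,\Delta_2$ be admissible. Assume that
\begin{equation}\label{small}
|Q(\Delta_1,\Delta_2)(t,x;s)|\le Ce^{-\frac52\varphi(t,s)}\qquad
\mbox{for }s\ge s_0\,,
\end{equation}
in one of the following two settings.

\smallskip\noindent
(T) (\ref{small}) holds for $x=0$ and all real $t$ near $1$, and both
$\Delta_i(t,0;u,v)$ are antisymmetric in $(u,v)$.

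\smallskip\noindent
(X) (\ref{small}) holds for $t=1$ and all real $|x|\le s^{1/2}$.

\smallskip\noindent
Then $\Delta_1(1,0;\cdot,\cdot)$ or $\Delta_2(1,0;\cdot,\cdot)$ vanishes
identically.
\end{proposition}
\pf Suppose that neither does.

\smallskip\noindent{\it Rescaling.} We treat both settings together by
writing $(t,x)=(1+\vartheta,0)$ in (T) and $(t,x)=(1,\vartheta)$ in (X). Let
$w=(\vartheta,s)\in\IC^2$, $w_*=(0,1)$, and $\varphi(w)=\varphi(t,s)$. For
large $S$ put $\Lambda=S^{3/2}$ and
\[
\Delta_i^S(w,r)=\Delta_i\big(t,S^{1/2}x;S(s+r),S(s-r)\big)\,.
\]
By (d) we can fix $\delta>0$ so small that, for
$|\vartheta|,|s-1|,|r|\le\delta$, we have $\re\partial_s\varphi\ge1$ and
\begin{equation}\label{up}
\log|\Delta^S_i(w,r)|\le\Lambda\big(-\re\varphi(w)+{\textstyle\frac14}|r|
+C|\vartheta|^2+o(1)\big)\,.
\end{equation}
The functions
\begin{equation}\label{U}
U_i(w)=\Lambda\re\varphi(w)+\max_{|r|\le\delta}
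\big(\log|\Delta_i^S(w,r)|-{\textstyle\frac12}\Lambda|r|\big)
\end{equation}
are plurisubharmonic, hence subharmonic in $\R^4$.

\smallskip\noindent{\it Choice of a point.} Choose $r_0$ such that neither
$\Delta_i(1,0;s+r_0,s-r_0)$ vanishes identically in $s$. Apply Lemma
\ref{PL} to their product multiplied by $e^{2\varphi(1,s)}$. Since (d)
bounds each factor from above, there is a sequence $S\to\infty$ along which
$U_1(w_*)$ and $U_2(w_*)$ are both at least $-o(\Lambda)$. All limits below
are along this sequence or subsequences.

Let $\epsilon=\epsilon(S)\ge\Lambda^{-1/2}$ tend to zero so slowly that
$U_i(w_*)\ge-\epsilon^2\Lambda$ and the $o(1)$ in (\ref{up}) is at most
$\epsilon^2$. On the ball $|w-w_*|<\epsilon$ we then have
$U_i\le C\epsilon^2\Lambda$. By Lemma \ref{sub} there is one point $w_S$,
$|w_S-w_*|<\epsilon/4$, such that for both $i=1,2$ and all $w$ in this ball
\begin{equation}\label{good}
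U_i(w_S)\ge-C\epsilon^2\Lambda\,,\qquad
U_i(w)\le U_i(w_S)+C\epsilon\Lambda|w-w_S|\,.
\end{equation}

\smallskip\noindent{\it Local limits.} Define
\[
\Gamma_i(\tau,\sigma,\rho)=e^{\Lambda\varphi(w_S)-U_i(w_S)}\,
\Delta^S_i\big(w_S+\Lambda^{-1}(\tau,\sigma),\Lambda^{-1}\rho\big)\,.
\]
Let $\lambda(\tau,\sigma)$ be the differential of $\varphi$ at $w_*$. Thus
$\lambda=2\sigma-\frac23\tau$ in (T) and $\lambda=2\sigma$ in (X). From
(\ref{U}) and (\ref{good}),
\begin{equation}\label{Gam}
\log|\Gamma_i|\le{\textstyle\frac12}|\rho|-\re\lambda(\tau,\sigma)
+C\epsilon|(\tau,\sigma)|
\end{equation}
for $|(\tau,\sigma)|\le\epsilon\Lambda/2$ and $|\rho|\le\delta\Lambda$. The
equations (b) are invariant under our rescaling, so that
\begin{equation}\label{pde}
\partial_\tau\Gamma_i=-{\textstyle\frac1{12}}\partial_\sigma^3\Gamma_i
-{\textstyle\frac14}\partial_\sigma\partial_\rho^2\Gamma_i\quad
\mbox{in (T)}\,,\qquad
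\partial_\tau\Gamma_i=-\partial_\sigma\partial_\rho\Gamma_i\quad
\mbox{in (X)}\,.
\end{equation}
The maximum in (\ref{U}) is attained. Hence there is $\rho_i$, depending on
$S$, with $|\Gamma_i(0,0,\rho_i)|=e^{|\rho_i|/2}$. By (\ref{up}) and
(\ref{good}), $|\rho_i|\le C\epsilon^2\Lambda=o(\Lambda)$.

By (\ref{Gam}) and Montel's theorem a subsequence of
$e^{-|\rho_i|/2}\Gamma_i(\tau,\sigma,\rho_i+\rho)$ converges to an entire
function. For fixed $\rho$ this limit times $e^\lambda$ is bounded in
$(\tau,\sigma)$. By Liouville's theorem the limit has the form
$e^{-\lambda}\phi(\rho)$, with $|\phi(0)|=1$. Inserting this into
(\ref{pde}) gives $\phi''=0$ in (T) and $\phi'=0$ in (X).

If $|\rho_i|\to\infty$ with $\rho_i/|\rho_i|\to\omega$, then (\ref{Gam})
implies $|\phi(-y\omega)|\le e^{-y/2}$ for all $y>0$. This is impossible for
a nonzero affine function. So $\rho_i$ stays bounded, and along a
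subsequence, locally uniformly,
\begin{equation}\label{lim}
\Gamma_i\to c_i\,\rho^j e^{-\lambda}\,,\qquad c_i\ne0\,.
\end{equation}
Here $j=0$ in (X), and $j=1$ in (T) because $\Gamma_i$ is odd in $\rho$.

\smallskip\noindent{\it Lower bound for the product.} For
$|\vartheta|,|s-1|<\delta/2$ consider the holomorphic function
\[
\Theta(w)=e^{2\Lambda\varphi(w)}\int_0^{\delta/2}\!dy\int_{-y}^y\!dr\;
\Delta^S_1\big(w+(0,y),r\big)\,\Delta^S_2\big(w+(0,y),-r\big)\,.
\]
By (\ref{up}) the integrand, prefactor included, has modulus at most
$\exp\big(\Lambda(-y+2C|\vartheta|^2+2\epsilon^2)\big)$. In particular
$\log|\Theta|\le C\Lambda$. At $w=w_S$ the range $y\ge\epsilon/2$
contributes at most $e^{-\epsilon\Lambda/3}$. The range $y\le\epsilon/2$
contributes
\[
\Lambda^{-2}e^{U_1(w_S)+U_2(w_S)}\int_0^{\epsilon\Lambda/2}\!d\sigma
\int_{-\sigma}^\sigma\!d\rho\;\Gamma_1(0,\sigma,\rho)\,
\Gamma_2(0,\sigma,-\rho)\,.
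\]
By (\ref{Gam}), (\ref{lim}), and dominated convergence, the last integral
tends to
\[
(-1)^jc_1c_2\int_0^\infty e^{-4\sigma}\int_{-\sigma}^\sigma\rho^{2j}\,
d\rho\,d\sigma\ne0\,.
\]
Its prefactor is at least $\Lambda^{-2}e^{-C\epsilon^2\Lambda}$, which is
much larger than $e^{-\epsilon\Lambda/3}$. We conclude that
\begin{equation}\label{low}
\log|\Theta(w_S)|\ge-o(\Lambda)\,.
\end{equation}

\smallskip\noindent{\it Upper bound for the product.} For real $w$,
extending the $y$-integral in $\Theta$ to infinity produces
$e^{2\Lambda\varphi(w)}(2S^2)^{-1}Q(\Delta_1,\Delta_2)(t,S^{1/2}x;Ss)$. By
(c) the added part is at most $e^{-c\Lambda}$. So (\ref{small}) gives
$\log|\Theta|\le-c'\Lambda$ at the real points of a fixed bidisc around
$w_*$. Apply the two-constants theorem in a half disc, first in $\vartheta$
for real $s$, and then in $s$. Since $w_S\to w_*$, the harmonic measure of
the real diameter tends to one both times. Hence
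$\log|\Theta(w_S)|\le-c'\Lambda+o(\Lambda)$, which contradicts (\ref{low}).
\epf

\section{Recovering the initial profile}

\begin{theorem}\label{inverse}
(i) Let $f,g\in\UU$. If $F_f(t,0;s)=F_g(t,0;s)$ for all $s\in\R$ and all $t$
in a nonempty open interval, then $g=f$ or $g=\check f$.

\noindent(ii) Let $f_1,f_2,g_1,g_2\in\UU$. If
\[
F_{f_1}(1,x;s)F_{f_2}(1,x;s)=F_{g_1}(1,x;s)F_{g_2}(1,x;s)
\]
for all $x,s\in\R$, then $(g_1,g_2)$ equals $(f_1,f_2)$ or $(f_2,f_1)$.
\end{theorem}
\pf Let $t$ be real and near $1$, $s$ large, and $|x|\le s^{1/2}$. Put
$\kappa=e^{-\frac56\varphi(t,s)}$. By (c) and the convexity of $\varphi$ in
$s$, we have $|K^f|\le\kappa\,e^{-(u-s)-(v-s)}$ for $u,v\ge s$. The $n$-th
trace on $L^2(s,\infty)$ is therefore at most $\kappa^n$ in modulus, and
\begin{equation}\label{exp}
-\log F_f(t,x;s)=\int_s^\infty K^f(t,x;u,u)\,du
+{\textstyle\frac12}Q(K^f,K^f)+O\big(e^{-\frac52\varphi}\big)\,,
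\end{equation}
where $Q(K^f,K^f)=O(e^{-\frac53\varphi})$.

\smallskip\noindent{\it The first trace.} In (i) we may assume by
(\ref{sym}) that the interval contains $1$. We set $\Delta=K^f-K^g$ and
consider $x=0$ and $t$ near $1$. In (ii) we set
$\Delta=K^{f_1}+K^{f_2}-K^{g_1}-K^{g_2}$ and consider $t=1$ and real $x$.
For each such $(t,x)$ let
\[
q(s)=e^{\varphi(t,s)}\int_0^1\Delta(t,x;s+y,s+y)\,dy\,.
\]
By (d), $\log|q|\le o(|s|^{3/2})$ in the sector. By (\ref{exp}),
$q=O(e^{-\frac23\varphi})$ on the positive axis. Lemma \ref{PL} forces
$q\equiv0$. Thus $\Delta(t,x;s,s)$ is periodic in $s$. It tends to zero, so
it vanishes.

Expand $\Delta(t,x;s+r,s-r)=\sum_jd_j(t,x,s)r^j$. By (d) and Cauchy's
estimate each $d_j$ tends to zero as $s\to+\infty$. In (i), if
$d_j(t,0,s)$ vanishes for all $t,s$, the first equation in (b) gives
$\partial_sd_{j+2}(t,0,s)=0$, so that $d_{j+2}(t,0,s)$ vanishes too. Hence
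$\Delta(t,0;u,v)$ is antisymmetric. In (ii) the second equation in (b) leads
in the same way from $d_j$ to $d_{j+1}$. Hence $\Delta(1,x;u,v)\equiv0$.

\smallskip\noindent{\it The second trace.} In (i) we can now write, at
$x=0$,
\[
K^f=\Sigma+A_f\,,\qquad K^g=\Sigma+A_g\,,\qquad K^{\check g}=\Sigma-A_g\,,
\]
with $\Sigma$ symmetric and $A_f,A_g$ antisymmetric. Symmetric and
antisymmetric kernels are orthogonal for $Q$. Therefore
\[
Q(K^f,K^f)-Q(K^g,K^g)=Q(A_f-A_g,A_f+A_g)=Q(K^f-K^g,K^f-K^{\check g})\,.
\]
The first traces agree exactly, so by (\ref{exp}) the left side is
$O(e^{-\frac52\varphi})$. Proposition \ref{product}(T) and Proposition
\ref{kernel}(e) give $f=g$ or $f=\check g$.

In (ii) the relation $K^{f_1}+K^{f_2}=K^{g_1}+K^{g_2}$ implies
\[
\sum_{i=1,2}\big(Q(K^{f_i},K^{f_i})-Q(K^{g_i},K^{g_i})\big)
=2Q(K^{f_1}-K^{g_1},K^{f_1}-K^{g_2})\,.
\]
By (\ref{exp}) and Proposition \ref{product}(X), $K^{f_1}$ equals one of
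$K^{g_1},K^{g_2}$ at $(t,x)=(1,0)$. Then $K^{f_2}$ equals the other, and
Proposition \ref{kernel}(e) completes the proof. \epf

The alternative in (i) cannot be removed, since $\A$ is reversible. The
choice $f_2=g_2\equiv-\infty$ in (ii) shows that the one-point distributions
at all sites and a single time determine the profile with no ambiguity.

\section{Current fluctuations}

We can now state the list. Recall $\xi_t$ from (\ref{xi}),
$\nu=\sqrt{1-4J}$, $H(k)=-h_0(k)-\nu|k|$, and
\[
F_{a_+,a_-}(s)=\IP\big(\A(x)-x^2+f_{a_+,a_-}(x)\le s\mbox{ for all }x\big)\,.
\]

\begin{theorem}\label{main}
Let the TASEP on $\Z$ start in a deterministic configuration, and let $J>0$.
Then $\xi_t$ converges in law to a real random variable, as $t\to\infty$, if
and only if one of the following holds for some
$a_+,a_-\in[-\infty,\infty)$.

\smallskip\noindent
{\em(SQ)} $J=\frac14$, and for every $\delta>0$
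\begin{equation}\label{c1}
\lim_{n\to\infty}\ \max_{n\le k\le(1+\delta)n}\frac{H(\pm k)}{(k/2)^{1/2}}
=a_\pm\,.
\end{equation}
In this case the limit has distribution function $F_{a_+,a_-}$.

\smallskip\noindent
{\em(GOE$\,\times$GOE)} $J<\frac14$, $\max(a_+,a_-)>-\infty$, and for every
$\delta>0$
\begin{equation}\label{c2}
\lim_{n\to\infty}\ \max_{n\le k\le n+\delta n^{2/3}}
\frac{H(\pm k)}{2J^{2/3}(k/\nu)^{1/3}}=a_\pm\,.
\end{equation}
In this case the limit has distribution function
\begin{equation}\label{goe2}
\GOE\big(2^{2/3}(s-a_+)\big)\,\GOE\big(2^{2/3}(s-a_-)\big)\,.
\end{equation}
In either case every allowed pair $(a_+,a_-)$ occurs, and the limit law
determines the pair up to order.
\end{theorem}

Every pair occurs, because a function whose slope eventually lies in
$(-1,1)$ can be followed within bounded distance by a height function, and
because $h_0(k)=|k|$ on a half-line gives the value $-\infty$ on that side.
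The other assertions are proved in the next two subsections.

\subsection{Maximal current}

Let $J=\frac14$. With $k=\beta_tx$ one has
$f_t(x)/|x|^{1/2}=H(k)/(|k|/2)^{1/2}$. On an open interval, profiles
converge to a constant exactly when their maxima over all nondegenerate
compact subintervals do. Also $f_t(0)=0$, and (\ref{bound}) says
$f_t(x)\le C|x|^{1/2}$, which controls the neighborhood of the origin. Hence
(\ref{c1}) is equivalent to (\ref{bound}) together with
$f_t\to f_{a_+,a_-}$. Sufficiency now follows from Proposition
\ref{transfer}(ii).

Conversely, let $\xi_t$ converge, with limiting distribution function $F$.
Then (\ref{bound}) holds by Proposition \ref{transfer}(i). Let $\Omega$ be
the set of limit points of $f_t$ as $t\to\infty$. Being the limit set of a
continuous curve in a compact metric space, $\Omega$ is nonempty and
connected. Since $f_{\mu^3t}=D_\mu f_t$, it is invariant under every
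$D_\mu$. By Proposition \ref{transfer}(ii), $\Omega\subset\UU$ and $F_f=F$
for all $f\in\Omega$. With (\ref{sym}) this gives
\[
F_f(t,0;s)=F(t^{-1/3}s)\qquad\mbox{for all }f\in\Omega,\ t>0,\ s\in\R\,.
\]
By Theorem \ref{inverse}(i), $\Omega$ has at most two elements. It is
connected, so it has exactly one. Thus $f_t$ converges. The limit vanishes
at $0$ and is fixed by all $D_\mu$, so it is of the form (\ref{sq}). This
proves (\ref{c1}).

If two profiles of the form (\ref{sq}) give the same law at time $1$, then
by (\ref{sym}) they do so at all times. By Theorem \ref{inverse}(i) they
agree up to reflection.

\subsection{Current below the maximum}

Let $J<\frac14$. As above, (\ref{c2}) is equivalent to (\ref{bound})
together with the convergence of $f_t^\pm$ to the constants $a_\pm$.
Proposition \ref{transfer}(ii) then gives the limit (\ref{goe2}). It is the
distribution function of a real random variable unless $a_+=a_-=-\infty$.

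Conversely, let $\xi_t$ converge, with limiting distribution function $F$.
Again (\ref{bound}) holds, and the limit set $\Omega$ of the pair
$(f_t^+,f_t^-)$ is nonempty and connected. For $t'=t+\beta_tx_0/\nu$,
\[
f^\pm_{t'}(x)=(t/t')^{1/3}f^\pm_t\big(x_0+(t'/t)^{2/3}x\big)\,,
\]
and $t'/t\to1$. So $\Omega$ is invariant under simultaneous translation of
both profiles. By Proposition \ref{transfer}(ii) and (\ref{sym}),
\[
F_{f^+}(1,x;s)\,F_{f^-}(1,x;s)=F(s)\qquad
\mbox{for all }(f^+,f^-)\in\Omega,\ x,s\in\R\,.
\]
By Theorem \ref{inverse}(ii), $\Omega$ has at most two elements, hence
exactly one. This element is translation invariant, so it is a pair of
constants, and (\ref{c2}) follows. Theorem \ref{inverse}(ii), applied to
constant profiles, also shows that $F$ determines $a_+,a_-$ up to order.
This completes the proof of Theorem \ref{main}. \epf

\subsection{Joint distributions}

At the maximal current, the limit law at one bond dictates the limit of the
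whole height field.

\begin{corollary}
Let $\eta_0$ be deterministic, and suppose that $t^{-1/3}(N_t-\frac14t)$
converges in law to a real random variable. Then, as $\mu\to\infty$, the
field
\[
\mu^{-1}\big(\mu^3\tau-h_{2\mu^3\tau}(2\mu^2x)\big)\,,\qquad\tau>0,\ x\in\R\,,
\]
converges in finite dimensional distributions to the KPZ fixed point started
from $f_{a_+,a_-}$, with $a_\pm$ as in (\ref{c1}). If the limit law of
$\xi_t$ is $F_{\mathrm{GUE}}(s)$, the initial profile is the narrow wedge.
If it is $\GOE(2^{2/3}s)$, the initial profile is flat.
\end{corollary}
\pf We have shown that $f_t\to f_{a_+,a_-}$ with $f_t(x)\le C|x|^{1/2}$. By
\cite[Section 3]{MQR}, convergence of the initial profiles under a uniform
linear upper bound implies convergence to the KPZ fixed point. The last two
statements follow from the uniqueness of the pair in Theorem \ref{main}.
\epf

\section{Conclusions}

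For deterministic initial configurations on $\Z$, and centering at $Jt$ with
$J>0$, the question raised in \cite{PS} has a definite answer. There are
exactly two families of limit laws on the scale $t^{1/3}$, each with two
parameters. The reason is that a finite stretch of time loses no information
about a deterministic profile, apart from its orientation, even if one
records only one-point distributions at one site.

Several cases are not covered. For random initial data every mixture of the
laws $F_{a_+,a_-}$ occurs, so a list with finitely many parameters needs
some restriction. Product measures are a natural class, and they include the
Bernoulli measures of \cite{PS}. At $J=\frac14$ we expect for them the
profiles (\ref{sq}) plus a multiple of Brownian motion on each half-line. We
have no proof, since averaging over a Brownian profile changes the decay
rate in Proposition \ref{kernel}. Nor do we treat nonlinear centerings, the
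case $J=0$, or the system on a half-line.

Finally, one may ask what a single time reveals. The function $F_f(s)$ is
unchanged if $f(x)-x^2$ is translated or reflected. We do not know whether
this is the only ambiguity.

\end{document}
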